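\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\hcap}{hcap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A $2WT$ Theorem and a Time-Varying Nyquist Rate\\ for the Koopman Spectrum}
\author{Claude}
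\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For band-limited signals, the bandwidth determines both the sampling rate and the number of degrees of freedom of a long record. Zeng, Liu, and Yuan extended the sampling rate to signals with a bounded two-dimensional Koopman spectrum $K\subset\bC$, assuming exact samples on an infinite record. This work treats a finite record $[0,T]$, to leading order in $T$. The signals are superpositions of $e^{\lambda t}$, $\lambda\in K$, of total amplitude at most one, and the absolute accuracy is fixed and sufficiently small. 1) For every compact $K$, the number of degrees of freedom and the least number of samples are $W(K)T/2\pi+o(T)$, where $W(K)$ is the harmonic measure of $K$ seen from infinity in the right half-plane. The metric entropy is $\frac12\hcap(K)T^2+o(T^2)$, where $\hcap$ is the half-plane capacity. 2) The Nyquist rate becomes an explicit function of $t/T$. It is necessary for polynomially stable sampling when the imaginary-axis part of $K$ has a boundary of zero length. For low-pass spectra it is also sufficient, up to $o(T)$ additional samples. 3) For low-pass spectra, uniform sampling above the infinite-record bound has a sharp horizon $\theta T$, given by a Green function. Reconstruction has bounded noise gain in the interior of $[0,\theta T]$ and is exponentially unstable beyond it. The upper bounds in 1) hold in every generator-bounded space with continuous point evaluation, and the entropy formula holds for every bounded generator and a prevalent set of observables.
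\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{S}{ampling} theory asks which samples determine a continuous-time signal, and how many numbers describe that signal on a record of length $T$. For band-limited signals, one quantity answers both questions. If the band has measure $W$ (rad/s), the critical sampling density is $W/2\pi$ \cite{shannon,landau}, and the record has about $WT/2\pi$ degrees of freedom \cite{landaupollak,landauwidom}. The second statement is called the $2WT$ theorem, after its form in hertz. It leads to a metric entropy that is linear in $T$ \cite{kt,allard1}.

Zeng, Liu, and Yuan \cite{zeng} replaced the band by the spectrum $K\subset\bC$ of the generator of the Koopman semigroup. The imaginary part of $K$ describes oscillation, and its real part describes growth. Their sampling bound is $\omega_s>2\max|\im K|$, so growth has no effect on it. This bound concerns infinitely many exact samples. They list tight truncation bounds, noise, and irregular sampling as open directions. All three depend on a basic question: how much of such a signal is there to measure on a finite record?

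Earlier work approaches this question from two sides. The first is the theory of time and frequency limiting \cite{landaupollak,landauwidom,franceschetti,allard1}, including spaces with a prescribed variable bandwidth \cite{gk}. It deals with real frequencies. The second is the theory of widths and entropy of analytic functions \cite{kt,fisher,allard2}. It includes entire functions of exponential type, but it keeps the domain fixed and lets the error tend to zero. The closest results for a growing record concern polynomials of growing degree. Potential theory describes their widths \cite{psy}, the volumes of their unit balls, and their optimal nodes \cite{bb,bbw}. Rakhmanov \cite{rakhmanov} found the exact interval on which equispaced samples control a polynomial; see also \cite{aps}. To our knowledge, none of these works gives the dimension, entropy, or sampling density for a general two-dimensional spectrum.

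This work determines these quantities. The signals are superpositions of $e^{\lambda t}$, $\lambda\in K$, of total amplitude at most one, and errors are absolute. For every compact $K$ and every small fixed accuracy, we prove
\begin{equation*}
\text{degrees of freedom}=\frac{W(K)}{2\pi}T+o(T),\qquad
\text{entropy}=\frac{\hcap(K)}{2}T^2+o(T^2).
\end{equation*}
Here $W(K)$ is a harmonic measure that reduces to bandwidth when $K\subset i\bR$, and $\hcap(K)$ is the half-plane capacity of Loewner theory \cite{lawler}. Under a mild condition on $K\cap i\bR$, we then find the only limiting density that a stable sampling scheme of minimal size can have. For low-pass spectra we show that this density suffices, up to $o(T)$ samples, and we locate the time at which uniform sampling becomes unstable.

The results show that growth does affect sampling on a finite record. For example, the bound of \cite{zeng} places no restriction on the sampling period $T_s$ when $K=[0,\alpha]$. Yet these signals have as many degrees of freedom as signals band-limited to $[-\alpha,\alpha]$, and uniform samples determine them stably only up to time $T/\cosh(\alpha T_s/2)$.

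Several tools are classical. Approximation by Blaschke products follows \cite{fisher}, and the use of extremal determinants follows Fekete's method \cite{safftotik,bb}. The passage from a Cauchy determinant to a Green energy with a linear external field goes back to Lax and Levermore \cite{lax}. The resulting variational problem also appears in the theory of soliton gases \cite{kuijlaars}.

Section \ref{sec:pre} states the problem and introduces the spectral quantities. Section \ref{sec:dim} proves the dimension and entropy theorem. Sections \ref{sec:local} and \ref{sec:uniform} treat irregular and uniform sampling. Section \ref{sec:general} passes to arbitrary bounded generators, and Section \ref{sec:ex} gives examples. Four lemmas are proved in the appendices.

\subsection{Notation}
We write $\bH=\{\re\lambda>0\}$ and $e_\lambda(t)=e^{\lambda t}$. The norms of $L^2(0,T)$ and $C[0,T]$ are $\|\cdot\|_T$ and $\|\cdot\|_\infty$, and $\cH=L^2(-\infty,T)$. The Fourier transform is $\hat f(\xi)=\int f(t)e^{-i\xi t}\dd t$. Lebesgue measure is $|\cdot|$ and cardinality is $\#$. For a compact set $K\subset\bC$ and $a>0$, put
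\begin{equation*}
E=\{\omega\in\bR:i\omega\in K\},\qquad K_a=K\cap\{\re\lambda\ge a\}.
\end{equation*}
The symbol $O(T^{-\infty})$ means $O(T^{-m})$ for every $m$. Positive constants $c,C$ do not depend on $T$. Signals are complex-valued and logarithms are natural.

\section{Preliminary}\label{sec:pre}
\subsection{The finite-record problem}
The Koopman operator acts on signals by $U^\tau g(t)=g(t+\tau)$, and its generator $L$ is differentiation. A generator-bounded space \cite{zeng} is a separable Banach space of signals that is invariant under $U^\tau$ and on which $L$ is bounded. Its Koopman spectrum is $\sigma(L)$. We first study the model class
\begin{equation}\label{class}
\cS_K=\Big\{g(t)=\int_Ke^{\lambda t}\dd\mu(\lambda):\ \|\mu\|\le1\Big\},
\end{equation}
where $K$ is compact and $\|\mu\|$ is the total variation of the complex measure $\mu$. Section \ref{sec:general} returns to general spaces.

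\begin{mydef}[Size of a signal class]
Consider a class $\cS$ of signals, with errors measured in $\|\cdot\|_T$.
\begin{itemize}
\item[1)] $N_\eps(T)$ is the least dimension of a linear space within distance $\eps$ of every $g\in\cS$.
\item[2)] $M_\eps(T)$ is the least number of fixed sampling times in $[0,T]$ from which some map, linear or not, recovers every $g\in\cS$ with error at most $\eps$.
\item[3)] $H_\eps(T)$ is the logarithm of the least number of balls of radius $\eps$ that cover $\cS$.
\end{itemize}
An accuracy $\eps=\eps(T)>0$ is admissible if $\log(1/\eps)=o(T)$ and $\eps\le\eps_0$ for a constant $\eps_0$ with $\eps_0^2|E|\le1$.
\end{mydef}

Every sufficiently small constant is admissible. Every positive constant is admissible when $|E|=0$.

\subsection{Harmonic bandwidth and half-plane capacity}
Let $Z$ be planar Brownian motion, started at $\lambda\in\bH$ under $\bP^\lambda$. Put
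\begin{equation*}
\tau_K=\inf\{s>0:Z_s\in K\cup i\bR\},\qquad u_K(\lambda)=\bE^\lambda[\re Z_{\tau_K}].
\end{equation*}
On $\bH\setminus K$, the function $u_K$ is the bounded solution of the Dirichlet problem with boundary values $\re\lambda$.

\begin{mydef}[Spectral quantities]\label{def:W}
The harmonic bandwidth and the half-plane capacity of $K$ are
\begin{equation*}
W(K)=\lim_{y\to+\infty}\pi y\,\bP^y\{Z_{\tau_K}\in K\},\qquad
\hcap(K)=\lim_{y\to+\infty}y\,u_K(y).
\end{equation*}
The delay profile is $d_K(\omega)=\lim_{s\downarrow0}u_K(s+i\omega)/s$ for $\omega\notin E$, and $d_K=1$ on $E$. The local Nyquist rate is
\begin{equation}\label{rho}
\rho_K(x)=\frac1{2\pi}\big|\{\omega:d_K(\omega)>1-x\}\big|,\qquad 0<x<1.
\end{equation}
\end{mydef}

The Green function of $\bH$ is $G(\lambda,\zeta)=\log|(\lambda+\bar\zeta)/(\lambda-\zeta)|$. For a finite positive measure $\nu$ with compact support in $\bH$, put
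\begin{equation*}
G\nu(\lambda)=\int G(\lambda,\zeta)\dd\nu(\zeta),\qquad
\cJ(\nu)=2\int\re\lambda\dd\nu-\int G\nu\dd\nu .
\end{equation*}

\begin{lemma}[Potential theory]\label{lem:pot}
The limits in Definition \ref{def:W} exist, and $0\le d_K\le1$.
\begin{itemize}
\item[1)] $W$ and $\hcap$ are monotone in $K$. Their values on the closed $\delta$-neighborhood of $K$ tend to their values on $K$ as $\delta\downarrow0$.
\item[2)] If $K\subset\bH$, then $\cJ$ has a unique maximizer $\nu_K$ among finite positive measures on $K$. It has no atoms, is supported on $\partial K$, and has mass $W(K)/2\pi$. Moreover, $\cJ(\nu_K)=\hcap(K)/2$, $G\nu_K=\re\lambda$ in the interior of $K$, and
\begin{equation}\label{delay}
d_K(\omega)=\int\frac{2\re\zeta}{|\zeta-i\omega|^2}\dd\nu_K(\zeta).
\end{equation}
\item[3)] As $a\downarrow0$, $\hcap(K_a)\uparrow\hcap(K)$, and $d_{K_a}\uparrow d_K$ outside $E$. Also,
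\begin{equation}\label{total}
W(K)=\int_\bR d_K(\omega)\dd\omega=2\pi\int_0^1\rho_K(x)\dd x.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:pot}.
\end{proof}

\section{The generalized $2WT$ theorem}\label{sec:dim}
\subsection{Spaces of exponentials}
Growing exponentials are square integrable on $(-\infty,T)$, where their Gram determinant is explicit. For a finite set $\Lambda\subset\bH$, let $V_\Lambda$ be the span of $e_\lambda$, $\lambda\in\Lambda$. Let $D_T(\Lambda)$ be their Gram determinant in $\cH$, with $D_T(\emptyset)=1$.

\begin{lemma}\label{lem:exp}
With the second sum taken over ordered pairs in $\Lambda$,
\begin{equation}\label{cauchy}
\log D_T(\Lambda)=\sum_{\lambda\in\Lambda}\big(2T\re\lambda-\log(2\re\lambda)\big)-\sum_{\lambda\ne\zeta}G(\lambda,\zeta).
\end{equation}
For $\lambda\in\bH$,
\begin{equation}\label{dist}
\dist_\cH(e_\lambda,V_\Lambda)=(2\re\lambda)^{-1/2}\exp\Big(T\re\lambda-\sum_{\zeta\in\Lambda}G(\lambda,\zeta)\Big).
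\end{equation}
For $v\in V_\Lambda$ and $f\in H^1(-\infty,T)$,
\begin{equation}\label{markov}
\|v'\|_\cH\le3\Big(\sum_{\lambda\in\Lambda}|\lambda|\Big)\|v\|_\cH,\qquad
\sup_{t\le T}|f(t)|^2\le2\|f\|_\cH\|f'\|_\cH.
\end{equation}
\end{lemma}
\begin{proof}
The Gram entries are $e^{(\lambda+\bar\zeta)T}/(\lambda+\bar\zeta)$, so \eqref{cauchy} is Cauchy's determinant formula. A squared distance is a ratio of two Gram determinants, which gives \eqref{dist}.

The first inequality in \eqref{markov} is of Newman type \cite{bez}. In the Gram--Schmidt basis of $V_\Lambda$, differentiation $L$ is upper triangular with diagonal $\Lambda$. The matrix $L+L^*$ represents the nonnegative form $|v(T)|^2$, so its Hilbert--Schmidt norm is at most its trace $2\sum\re\lambda$. Its entries above the diagonal are those of $L$. Hence $\|L\|\le\max|\lambda|+2\sum\re\lambda$. The second inequality follows by integrating $(|f|^2)'$.
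\end{proof}

We write $\Lambda_T/T\to\nu$ when $T^{-1}\sum_{\lambda\in\Lambda_T}\delta_\lambda$ converges weakly to $\nu$.

\begin{lemma}[Extremal exponents]\label{lem:fekete}
Let $K\subset\bH$ be compact.
\begin{itemize}
\item[1)] If $\Lambda_T\subset K$ and $\#\Lambda_T=O(T)$, then $\limsup T^{-2}\log D_T(\Lambda_T)\le\hcap(K)/2$.
\item[2)] There are sets $\Lambda_T\subset K$ of at most $W(K)T/2\pi$ points with $\Lambda_T/T\to\nu_K$ and $T^{-2}\log D_T(\Lambda_T)\to\hcap(K)/2$. For large $T$, every $v=\sum_{\lambda\in\Lambda_T}b_\lambda e_\lambda$ satisfies
\begin{equation}\label{coef}
|b_\lambda|\le e^{-\sqrt T}\|v\|_\cH,\qquad\|v\|_\cH^2\le2\|v\|_T^2.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $\Lambda_T/T\to\nu$ along a subsequence. In \eqref{cauchy}, bound $G$ from below by the continuous kernel $\min(G,m)$. Adding the diagonal terms costs $O(mT)$. Letting $T\to\infty$ and then $m\to\infty$ gives
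\begin{equation}\label{usc}
\limsup T^{-2}\log D_T(\Lambda_T)\le\cJ(\nu)\le\hcap(K)/2.
\end{equation}
This proves 1).

For 2), take $\Lambda_T=\emptyset$ if $\nu_K=0$. Otherwise let $n=\lfloor W(K)T/2\pi\rfloor$, and let $\Lambda_T$ maximize $e^{-2\sqrt T\,\#\Lambda}D_T(\Lambda)$ over subsets of $K$ with at most $n$ points. For $n$ independent points with law $\nu_K/\|\nu_K\|$, the mean of \eqref{cauchy} is $T^2\cJ(\nu_K)+O(T)$. Therefore
\begin{equation*}
\log D_T(\Lambda_T)\ge\tfrac12\hcap(K)T^2-O(T^{3/2}).
\end{equation*}
By \eqref{usc}, every limit measure maximizes $\cJ$, and so equals $\nu_K$.

Deleting a point cannot increase the maximized quantity. Thus each $e_\lambda$ is at distance at least $e^{\sqrt T}$ from the span of the others, which is the first inequality in \eqref{coef}. The second follows from $\|v\|_{L^2(-\infty,0)}\le C\sum|b_\lambda|=o(1)\|v\|_\cH$.
\end{proof}

\subsection{Reconstruction from samples}
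\begin{proposition}[Approximating space]\label{prop:upper}
Let $K$ be compact and $\eta>0$. There is $c>0$ such that, for large $T$, some space $V_T$ spanned by at most $(W(K)/2\pi+\eta)T$ exponentials satisfies
\begin{equation*}
\inf_{v\in V_T}\|g-v\|_\infty\le e^{-cT},\qquad g\in\cS_K.
\end{equation*}
If $K\subset\bH$, the exponents can be taken in $\bH$, and the same bound holds in $\cH$.
\end{proposition}
\begin{proof}
By integration against $\mu$, it suffices to approximate the functions $e_\lambda$, $\lambda\in K$.

First let $K\subset\bH$. Choose a compact neighborhood $K'\subset\bH$ of $K$ and $\delta>0$ such that $\nu=(1+\delta)\nu_{K'}$ has mass less than $W(K)/2\pi+\eta$. Choose $\Lambda_T\subset\partial K'$ with $\Lambda_T/T\to\nu$. Since $G$ is continuous on $K\times\partial K'$,
\begin{equation*}
T^{-1}\sum_{\zeta\in\Lambda_T}G(\lambda,\zeta)\to(1+\delta)\re\lambda\quad\text{uniformly on }K.
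\end{equation*}
By \eqref{dist}, the error of projecting $e_\lambda$ onto $V_{\Lambda_T}$ is exponentially small in $\cH$. This error lies in $V_{\Lambda_T\cup\{\lambda\}}$, so \eqref{markov} gives the uniform bound.

Next let $K\subset-\bH$. Reverse time and use Lemma \ref{lem:exp} on $(-\infty,0)$, with any $\lfloor\eta T\rfloor$ exponents in $[1,2]$. The kernel $G$ has a positive lower bound on $(-K)\times[1,2]$, so the error is again exponentially small.

In general, split $K$ into
\begin{equation}\label{split}
K^-=K\cap\{\re\lambda\le-a\},\qquad K^+=K\cap\{\re\lambda\ge-a\}.
\end{equation}
The set $K^++2a$ lies in $\bH$ and in the $2a$-neighborhood of $K$. For small $a$, Lemma \ref{lem:pot} gives $W(K^++2a)\le W(K)+\eta$. Apply the two cases to $K^++2a$ and $K^-$, each with $\eta/3$. Multiply the first space by $e^{-2at}$, which does not increase errors on $[0,T]$, and add the second space.
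\end{proof}

This space gives a reconstruction formula. Let $V$ be an $n$-dimensional space of continuous functions that are determined by their values on a compact set $X$. Choose $t_1,\ldots,t_n\in X$ to maximize $|\det[v_i(t_j)]|$ for a basis $\{v_i\}$. These are called Fekete points. By Cramer's rule, the cardinal functions $s_j\in V$, defined by $s_j(t_i)=\delta_{ij}$, satisfy $|s_j|\le1$ on $X$.

Take $V=V_T$ and $X=[0,T]$. For $g\in\cS_K$ and noisy data with $|y_j-g(t_j)|\le\delta$, we obtain
\begin{equation}\label{recon}
\Big\|g-\sum_{j=1}^ny_js_j\Big\|_\infty\le n\delta+(n+1)e^{-cT}.
\end{equation}

\subsection{Local frequency content}
The next lemma explains the delay profile. The class can imitate frequency $\omega$ during the last fraction $d_K(\omega)$ of the record, even if no point of $K$ has imaginary part $\omega$.

\begin{lemma}[Wave packets]\label{lem:packet}
Let $K\subset\bH$ be compact, and let $\Lambda_T$ be given by Lemma \ref{lem:fekete}, part 2). Let $\chi\in C_c^\infty(0,1)$, and let $F\subset\bR$ be compact. Suppose that $d_K(\omega)>1-x$ for all $x\in\supp\chi$ and $\omega\in F$. Then, uniformly in $\omega\in F$,
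\begin{equation*}
\dist_\cH\big(\chi(t/T)e^{i\omega t},V_{\Lambda_T}\big)=O(T^{-\infty}).
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:packet}.
\end{proof}

\begin{proposition}[Test space]\label{prop:lower}
Let $K$ be compact, let $I\subset(0,1)$ be an open interval, and let $\eta>0$. For large $T$ there are a space $Y$ of continuous functions vanishing outside $TI$, with
\begin{equation*}
\dim Y\ge T\Big(\int_I\rho_K-\eta\Big),
\end{equation*}
and a linear map $A$ on $Y$ such that, uniformly for $f\in Y$ with $\|f\|_T=1$,
\begin{equation}\label{test}
Af\in\big(\sqrt{|E|/\pi}+o(1)\big)\cS_K,\qquad\|Af-f\|_T\le\tfrac14.
\end{equation}
If $|\partial E|=0$, one can also arrange that $\|Af-f\|_\infty=O(T^{-\infty})$.
\end{proposition}
\begin{proof}
We first choose a finite union $E'$ of compact intervals. If $|\partial E|=0$, take it inside the interior of $E$, with $|E\setminus E'|<\eta/2$. Otherwise take $E\subset E'\subset E''$, where $E''$ is open and $|E''\setminus E|<\eta/25$.

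The function $x\mapsto|\{d_{K_a}>1-x\}\cup E|$ is nondecreasing, and it increases to $2\pi\rho_K(x)$ as $a\downarrow0$. Fix a small $a$ and use a lower Riemann sum. We obtain finitely many compact intervals $I_k$, cutoffs $\chi_k\in C_c^\infty(I)$, and finite unions $F_k$ of compact intervals, with the following properties:
\begin{itemize}
\item $0\le\chi_k\le1$ and $\chi_k=1$ on $I_k$. The supports are disjoint intervals of lengths at most $2|I_k|$.
\item $d_{K_a}(\omega)>1-x$ for $x\in\supp\chi_k$ and $\omega\in F_k$.
\item $\sum_k|I_k|\,|F_k\cup E'|\ge2\pi\int_I\rho_K-\eta$.
\end{itemize}
Let $Y_0$ be the span of
\begin{equation}\label{packets}
\chi_k(t/T)e^{i\omega t},\qquad\omega\in(F_k\cup E')\cap\frac{2\pi}{T|I_k|}\bZ.
\end{equation}
For each $k$ these functions are orthogonal on $TI_k$. Hence $\dim Y_0\ge T(\int_I\rho_K-\eta/2\pi)-O(1)$, and the coefficients of a unit vector $f\in Y_0$ have absolute sum $O(1)$.

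Write $f=f_1+f_2$, where $f_2$ collects the terms with $\omega\in E'$. Orthogonality on $TI_k$ and periodicity give $\|f_2\|_T\le\sqrt2$. Let $\Pi$ be the orthogonal projection in $\cH$ onto the space $V_{\Lambda_T}$ of Lemma \ref{lem:fekete} for $K_a$. Let $B_S$ be the Fourier projection onto frequencies in $S$. Define
\begin{equation*}
Af=\Pi f_1+B_Ef_2.
\end{equation*}
By \eqref{coef}, the coefficients of $\Pi f_1$ have absolute sum $o(1)$. By the Cauchy--Schwarz inequality, $\frac1{2\pi}\int_E|\hat f_2|\le\sqrt{|E|/\pi}$. This proves the first part of \eqref{test}.

Lemma \ref{lem:packet} gives $\|\Pi f_1-f_1\|_\cH=O(T^{-\infty})$. The derivatives of $f_1$ and $\Pi f_1$ have polynomially bounded norms, so \eqref{markov} gives $\|\Pi f_1-f_1\|_\infty=O(T^{-\infty})$.

The Fourier transform of \eqref{packets} is $T\hat\chi_k(T(\xi-\omega))$. Thus $\hat f_2$ is $O(T^{-\infty})$ in both $L^1$ and $L^2$ outside any fixed neighborhood of $E'$. If $|\partial E|=0$, this completes the proof with $Y=Y_0$.

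Otherwise, it remains to bound $B_{E''\setminus E}f_2$. The restriction of $B_S$ to $L^2(0,T)$ has squared Hilbert--Schmidt norm $T|S|/2\pi$. So the map $f\mapsto B_{E''\setminus E}f_2$ on $Y_0$ has squared Hilbert--Schmidt norm at most $\eta T/(25\pi)$. It therefore has norm at most $1/5$ on a subspace $Y$ of codimension at most $\eta T/\pi$. This subspace has the required properties.
\end{proof}

\subsection{Degrees of freedom and entropy}
\begin{theorem}[Generalized $2WT$ theorem]\label{th:main}
For every nonempty compact $K\subset\bC$ and every admissible accuracy, the class $\cS_K$ satisfies
\begin{equation}\label{main1}
\lim_{T\to\infty}\frac{N_\eps(T)}T=\lim_{T\to\infty}\frac{M_\eps(T)}T=\frac{W(K)}{2\pi},
\end{equation}
\begin{equation}\label{main2}
\lim_{T\to\infty}\frac{H_\eps(T)}{T^2}=\frac{\hcap(K)}2.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Dimension and samples.} The upper bounds follow from Proposition \ref{prop:upper} and \eqref{recon}.

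For the lower bounds, use Proposition \ref{prop:lower} with $I=(0,1)$. By \eqref{test}, $A$ is injective, and $\cS_K$ contains the ball of $AY$ of radius
\begin{equation*}
r=\frac{3/4}{\sqrt{|E|/\pi}+o(1)}>\eps_0.
\end{equation*}
A space of dimension less than $\dim Y$ is orthogonal to some signal of norm $r$ in this ball. Likewise, fewer than $\dim Y$ samples all vanish on some signal $g$ of norm $r$ in the ball, and cannot distinguish $g$ from $-g$. Thus $N_\eps,M_\eps\ge\dim Y$, and \eqref{total} gives \eqref{main1}.

\emph{Lower bound for the entropy.} Apply Lemma \ref{lem:fekete} to $K_a$, and put $n=\#\Lambda_T$; we may assume $n\ge1$. By \eqref{coef}, the Gram determinant of these exponentials in $L^2(0,T)$ is at least $2^{-n}D_T(\Lambda_T)$. The set $\{\sum b_\lambda e_\lambda:|b_\lambda|\le1/n\}$ lies in $\cS_K$ and has volume at least $\pi^nn^{-2n}2^{-n}D_T(\Lambda_T)$. A ball of radius $\eps$ meets $V_{\Lambda_T}$ in volume at most $\pi^n\eps_0^{2n}$. Therefore
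\begin{equation}\label{entlow}
H_\eps(T)\ge\log D_T(\Lambda_T)-O(T\log T).
\end{equation}
Divide by $T^2$, let $T\to\infty$, and then let $a\downarrow0$.

\emph{Upper bound for the entropy.} First let $K\subset\bH$, and work in the stronger norm of $\cH$. Let $\Pi$ project onto the space $V_T$ of Proposition \ref{prop:upper}, of dimension $n=O(T)$. For large $T$ it suffices to cover $\Pi\cS_K$ by balls of radius $\eps/2$.

Let $B$ be the unit ball of $V_T$. Choose $v_1,\ldots,v_n$ in the compact set $B\cup\{\Pi e_\lambda:\lambda\in K\}$ with maximal Gram determinant $\Delta$. By Cramer's rule, both $B$ and $\Pi\cS_K$ lie in $\{\sum b_jv_j:|b_j|\le1\}$, which has volume $\pi^n\Delta$. Comparing volumes shows that an $\eps/2$-separated subset of $\Pi\cS_K$ has at most
\begin{equation*}
n!\,(1+4/\eps)^{2n}\Delta
\end{equation*}
points. Deleting vectors of norm at most one does not decrease a Gram determinant, and neither does removing $\Pi$ from all the remaining vectors. Hence $\Delta\le D_T(\Lambda)$ for some $\Lambda\subset K$ with $\#\Lambda\le n$. Lemma \ref{lem:fekete} now gives $H_\eps\le\frac12\hcap(K)T^2+o(T^2)$.

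For general $K$, the splitting \eqref{split} gives $\cS_K\subset\cS_{K^-}+e^{-2at}\cS_{K^++2a}$. Signals in $\cS_{K^-}$ have norm at most $\sqrt T$ and are exponentially close to a space of dimension $O(T)$. Their entropy is $O(T\log(T/\eps))=o(T^2)$. Thus $\limsup H_\eps/T^2\le\frac12\hcap(K^++2a)$. Let $a\downarrow0$ and use Lemma \ref{lem:pot}.
\end{proof}

\begin{remark}[Band-limited and decaying signals]
If $K\subset i\bR$, then $W(K)=|E|$ and \eqref{main1} is the classical count. If $K\subset-\bH$, both limits are zero, since the signals decay below the accuracy. To measure errors relative to an envelope $e^{\alpha t}$, multiply the signals by $e^{-\alpha t}$ and apply the results to $K-\alpha$. With $\alpha<0$, this gives nontrivial formulas for damped signals.
\end{remark}

\section{The time-varying Nyquist rate}\label{sec:local}
Theorem \ref{th:main} counts the samples. We now determine where they must be placed.

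\begin{mydef}[Stable sampling]
A family of finite sets $X_T\subset[0,T]$ is stable for $K$ if, for some constant $p$,
\begin{equation}\label{stable}
\|g\|_T\le T^p\max_{X_T}|g|+o(1)\quad\text{uniformly in }g\in\cS_K\text{ as }T\to\infty.
\end{equation}
\end{mydef}

\begin{mydef}[Low-pass spectrum]
A compact set $K$ is low-pass if it contains the segment $[\bar\lambda,\lambda]$ for every $\lambda\in K$, and it has finitely many components, none of which is a point.
\end{mydef}

Every compact convex set that is symmetric about $\bR$ and is not a point is low-pass.

\begin{lemma}[Symmetry]\label{lem:sym}
Let $K$ be low-pass.
\begin{itemize}
\item[1)] The function $d_K$ is even and nonincreasing on $[0,\infty)$.
\item[2)] Suppose that $\max|\im K|<\pi$ and $0<\varrho\le1$. Let $\cG_\varrho$ be the Green function of $\{|z|\le\varrho\}\cup e^K$ with pole at infinity, extended by zero to $\bC$. Then $\cG_\varrho$ is continuous, and $\cG_\varrho(z)\le\cG_\varrho(-|z|)$.
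\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:sym}.
\end{proof}

\begin{theorem}[Local sampling theorem]\label{th:local}
Let $K\subset\bC$ be compact.
\begin{itemize}
\item[1)] There is a stable family with $\#X_T\le W(K)T/2\pi+o(T)$.
\item[2)] Suppose that $|\partial E|=0$. Every stable family satisfies
\begin{equation}\label{density}
\liminf_{T\to\infty}\frac{\#(X_T\cap TI)}T\ge\int_I\rho_K(x)\dd x
\end{equation}
for every open interval $I\subset(0,1)$. If it has the size given in 1), then $T^{-1}\sum_{t\in X_T}\delta_{t/T}$ converges weakly to $\rho_K(x)\dd x$.
\item[3)] Suppose that $K$ is low-pass, and that $X_T$ meets every interval $[t,t+1/\rho_K(t/T)]$ contained in $[0,T]$. Then $X_T$ becomes stable after $o(T)$ points are added.
\end{itemize}
\end{theorem}
\begin{proof}
1) In \eqref{recon}, take $y_j=0$ and $\delta=\max_j|g(t_j)|$. For every fixed $\eta$ and large $T$, the Fekete points of $V_T$ then satisfy
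\begin{equation}\label{cube}
\|g\|_T\le T^3\max_{X_T}|g|+1/T.
\end{equation}
Let $\eta$ tend to zero sufficiently slowly with $T$.

2) Suppose that \eqref{density} fails. For small $\eta$ and arbitrarily large $T$, the space $Y$ of Proposition \ref{prop:lower} then has dimension greater than $\#(X_T\cap TI)$. Some unit vector $f\in Y$ vanishes at these points, and hence on all of $X_T$. The signal $g=Af/(1+\sqrt{|E|})$ belongs to $\cS_K$. Its norm is bounded below, while its samples are $O(T^{-\infty})$. This contradicts \eqref{stable}.

By \eqref{density}, every weak limit of the normalized counting measures dominates $\rho_K(x)\dd x$. If the family has the size given in 1), the total masses agree by \eqref{total}, so the measures agree.

3) Here $E$ is an interval or is empty, so $|\partial E|=0$. Fix $\eta>0$, and take $Y$ from the proof of Proposition \ref{prop:lower} with $I=(0,1)$. Let $X$ consist of $X_T$ and the endpoints of the intervals $TI_k$. We first show that
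\begin{equation}\label{Ystable}
\|f\|_\infty\le C\max_X|f|,\qquad f\in Y.
\end{equation}

Write $f=\sum_k\chi_k(t/T)p_k(t)$, where $p_k$ is a trigonometric polynomial of period $T|I_k|$. Let $x_k$ be the left endpoint of $I_k$. By Lemma \ref{lem:sym}, the set $\{d_K>1-x_k\}$ is an interval, and its length is $2\pi\rho_K(x_k)$. Its interior contains the compact set $F_k\cup E'$. Thus the frequencies of a nonzero $p_k$ lie in an interval of half-length $\beta=\gamma\pi\rho_K(x_k)$, where $\gamma<1$ is independent of $T$.

Let $|p_k|$ attain its maximum at $t_0$. Center the frequency interval by modulation, and rotate the value at $t_0$ to be positive. Apply to the real part $\psi$ the Bernstein-type inequality $\psi'^2+\beta^2\psi^2\le\beta^2\sup\psi^2$ \cite[Ch.~11]{boas}. It gives
\begin{equation*}
|p_k(t)|\ge|p_k(t_0)|\cos\beta(t-t_0),\qquad|t-t_0|\le\pi/(2\beta).
\end{equation*}
Since $\rho_K$ is nondecreasing, the periodic extension of $X\cap TI_k$ has gaps at most $1/\rho_K(x_k)$. So some sample of $p_k$ has modulus at least $|p_k(t_0)|\cos(\gamma\pi/2)$. This proves \eqref{Ystable}.

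Apply Propositions \ref{prop:lower} and \ref{prop:upper} to an orthonormal basis of $Y$. We obtain a linear map $f\mapsto\tilde f\in V_T$ with $\|\tilde f-f\|_\infty\le o(1)\|f\|_\infty$. Its image $V'$ satisfies \eqref{Ystable} with a larger constant and has codimension at most $2\eta T$ in $V_T$.

Choose Fekete points $X_0\subset X$ for $V'$. Their cardinal functions are bounded by one on $X$, and hence by $C$ on $[0,T]$. Next choose Fekete points $X_1\subset[0,T]$ for $V''=\{v\in V_T:v|_{X_0}=0\}$, so that $\#X_1\le2\eta T$. Interpolate $v\in V_T$ on $X_0$ by an element of $V'$, and interpolate the remainder, which lies in $V''$, on $X_1$. This gives
\begin{equation*}
\|v\|_\infty\le CT^2\max_{X\cup X_1}|v|.
\end{equation*}
By Proposition \ref{prop:upper}, the set $X\cup X_1$ satisfies \eqref{cube} for large $T$. Again let $\eta\to0$ slowly.
\end{proof}

\begin{remark}[An explicit sampling clock]
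The times defined by $T\int_0^{t_j/T}\rho_K(x)\dd x=j$ satisfy the gap condition in 3), and there are $\lfloor W(K)T/2\pi\rfloor$ of them. For low-pass $K$ they are therefore an optimal scheme, up to $o(T)$ samples.
\end{remark}

\begin{remark}[No constant rate is stable]\label{rem:noconst}
If $\hcap(K)>0$, then $\nu_{K_a}\ne0$ for some $a>0$. By \eqref{delay}, $d_{K_a}$ is positive everywhere, so $\rho_{K_a}(x)\to\infty$ as $x\to1$. Applying 2) to $K_a\subset K$ shows that no fixed sampling period is stable on the whole record.
\end{remark}

\section{Uniform sampling}\label{sec:uniform}
By Remark \ref{rem:noconst}, uniform sampling must lose part of the record when $\hcap(K)>0$. We now find that part. Let $K$ be low-pass, and assume the sampling bound of \cite{zeng},
\begin{equation}\label{nyq}
T_s\max|\im K|<\pi.
\end{equation}
Let $\cG$ be the Green function of $\cE=\{|z|\le1\}\cup e^{T_sK}$ with pole at infinity. Define
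\begin{equation}\label{theta}
\theta=\inf_{r>1}\frac{\cG(-r)}{\log r}.
\end{equation}
The ratio is positive, tends to one at infinity, and has a positive limit at $r=1$ by Hopf's lemma. So $0<\theta\le1$. The function $\log|z|-\cG(z)$ is nonnegative and superharmonic in $|z|>1$. It follows that $\theta<1$ exactly when $K$ meets $\bH$.

We need a polynomial that peaks at the Nyquist point $z=-1$. The following lemma is related to the touching lemniscates of Nagy and Totik \cite{nagy}.

\begin{lemma}[Peak polynomial]\label{lem:peak}
Let $T_s=1$ and $0<x<\theta$. There is a polynomial $h$ of some degree $q\ge1$ such that $h(-1)=1$, $|h|\le1$ on the unit circle, $|h|<1$ on $e^K$, and $|h(-r)|\ge r^{xq}$ for all $r\ge1$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:peak}.
\end{proof}

\begin{theorem}[Reconstruction horizon]\label{th:uniform}
Let $K$ be low-pass, assume \eqref{nyq}, and let $T=nT_s$ with $n$ an integer.
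\begin{itemize}
\item[1)] Let $0<x_0<x_1<\theta$. There is $c>0$ such that, for large $n$ and every $t\in[x_0T,x_1T]$, some weights $w_k(t)$ satisfy
\begin{equation*}
\sup_{g\in\cS_K}\Big|g(t)-\sum_{k=0}^nw_k(t)g(kT_s)\Big|\le e^{-cn},\qquad\sum_{k=0}^n|w_k(t)|^2\le C_0,
\end{equation*}
where $C_0$ is an absolute constant.
\item[2)] Let $\theta<x<1$. There is $c>0$ such that, for large $n$ and every $t\in[xT,T]$ with $\dist(t,T_s\bZ)\ge T_s/4$, some $g\in\cS_K$ satisfies
\begin{equation*}
\max_{0\le k\le n}|g(kT_s)|\le e^{-cn},\qquad|g(t)|\ge e^{cn}.
\end{equation*}
\end{itemize}
\end{theorem}
\begin{proof}
Rescale time so that $T_s=1$. For $z=e^\lambda$ with $\lambda\in K$, condition \eqref{nyq} gives $e^{\lambda t}=z^t$ on the principal branch. We identify the weights with the polynomial $P(z)=\sum w_kz^k$.

1) Integer $t$ is trivial, so write $t=m-\beta$ with $m\in\bZ$ and $0<\beta<1$. Take $h$ from Lemma \ref{lem:peak} for some $x\in(x_1,\theta)$. Since $h(-1)=1$, there are $r_0\in(0,1)$ and $q'\ge q$ such that $|h(-r)|\ge r^{q'}$ on $[r_0,1]$. Define
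\begin{equation*}
\phi_r(z)=(-r)^m\times
\begin{cases}
\big(h(z)/h(-r)\big)^{\lfloor n/q\rfloor},&r\ge1,\\
\big(h(z)/h(-r)\big)^{\lfloor x_0n/q'\rfloor},&r_0\le r<1,\\
1,&0<r<r_0.
\end{cases}
\end{equation*}
Then $\deg\phi_r\le n$ and $\phi_r(-r)=(-r)^m$. For large $n$ we have $x_0n\le m\le xq\lfloor n/q\rfloor$. Consequently, uniformly in $r$, we have $|\phi_r|\le1$ on the unit circle and $|\phi_r|\le e^{-c'n}$ on $e^K$, with $c'>0$. Put
\begin{equation}\label{weights}
P(z)=\frac{\sin\pi\beta}\pi\int_0^\infty r^{-\beta}\,\frac{z^m-\phi_r(z)}{z+r}\dd r.
\end{equation}
The integrand is a polynomial of degree less than $n$, and the integral converges for $z\notin(-\infty,0]$. Hence $P$ is such a polynomial. The Stieltjes formula $z^{-\beta}=\frac{\sin\pi\beta}\pi\int_0^\infty r^{-\beta}(z+r)^{-1}\dd r$ gives
\begin{equation}\label{perr}
|z^t-P(z)|\le\sup_r|\phi_r(z)|\cdot\frac{\sin\pi\beta}\pi\int_0^\infty\frac{r^{-\beta}}{|z+r|}\dd r.
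\end{equation}
On $e^K$ we have $|z+r|\ge c''(1+r)$ for some $c''>0$, so \eqref{perr} is $O(e^{-c'n})$. Integration against $\mu$ gives the error bound.

On the unit circle, $|z+r|\ge\max(|1-r|,|1+z|/2)$. Splitting the integral at $r=1/2$ and $r=2$ bounds \eqref{perr} by an absolute constant times $\log(4/|1+z|)$. This function is square integrable on the circle, and Parseval's identity bounds the weights.

2) We first construct a loop. Choose $r>1$ with $\cG(-r)<x\log r$. By Lemma \ref{lem:sym}, the circle $|z|=r$ lies in the bounded open set $\{\cG<x\log|z|\}\subset\{|z|>1\}$. The component that contains this circle meets $e^K$. Otherwise $\cG-x\log|z|$ would be harmonic and negative there, with zero boundary values. Hence there is a rectifiable loop $\Gamma$, based at some $z_0\in e^K$, that winds once around the origin and satisfies
\begin{equation}\label{loop}
\cG(z)-x\log|z|\le-\gamma<0,\qquad z\in\Gamma.
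\end{equation}

Fix $0<c<\min(1,\gamma/3)$, and suppose that the claim fails for some $n,t$. By homogeneity, every $g=\int_Ke_\lambda\dd\mu$ then satisfies
\begin{equation*}
|g(t)|\le e^{cn}\|\mu\|+e^{2cn}\max_k|g(k)|.
\end{equation*}
By the Hahn--Banach theorem, the functional $\mu\mapsto g(t)$ is a sum of two functionals, bounded by these two seminorms respectively. Taking point masses for $\mu$, we obtain a polynomial $P$ of degree at most $n$ with
\begin{equation}\label{dual}
\sum|w_k|\le e^{2cn},\qquad|P(z)-z^t|\le e^{cn}\quad\text{on }e^K.
\end{equation}

The entire function $F(\lambda)=P(e^\lambda)-e^{\lambda t}$ is bounded by $e^{Cn}$ on a fixed open disc containing $K$. Every boundary point of $K$ is regular for the Dirichlet problem. The two-constants theorem \cite{ransford} therefore gives $|F|\le e^{2cn}$ on a neighborhood of $K$ that does not depend on $n$ or $t$. Cauchy's estimate yields $|F'|\le Ce^{2cn}$ on $K$.

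Now consider the polynomial $S(z)=zP'(z)-tP(z)$. It satisfies $S(e^\lambda)=F'(\lambda)-tF(\lambda)$, and $|S|\le n\sum|w_k|$ on the unit disc. Thus $|S|\le e^{3cn}$ on all of $\cE$ for large $n$. The Bernstein--Walsh inequality \cite{ransford} gives $|S(z)|\le e^{3cn+n\cG(z)}$ everywhere. By \eqref{loop},
\begin{equation*}
\big|(z^{-t}P(z))'\big|=|z|^{-t-1}|S(z)|\le e^{(3c-\gamma)n}\quad\text{along }\Gamma.
\end{equation*}
So $z^{-t}P(z)$ changes by $o(1)$ when it is continued around $\Gamma$. By \eqref{dual} and \eqref{loop}, its initial value is $1+O(e^{(c-\gamma)n})$. But the continuation multiplies it by $e^{-2\pi it}$, and $|e^{-2\pi it}-1|\ge\sqrt2$. This is impossible for large $n$.
\end{proof}

\begin{remark}[Noise]
With centered white noise of variance $\sigma^2$ on the samples, the weights in \eqref{weights} give mean-square error at most $C_0\sigma^2+e^{-2cn}$ at the times in 1). At the times in 2), two signals have exponentially close samples and exponentially distant values. This obstruction applies to every reconstruction method.
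\end{remark}

\section{General generator-bounded spaces}\label{sec:general}
Let $L$ be a bounded operator on a complex Banach space $\mathcal X\ne\{0\}$, and let $\ell\in\mathcal X^*$ be an observable. Consider
\begin{equation*}
\cS(L,\ell)=\{t\mapsto\ell(e^{tL}x):\|x\|\le1\}.
\end{equation*}
The unit ball of a generator-bounded space with continuous point evaluation has this form, with $\ell(g)=g(0)$.

An observable can miss part of the spectrum, so the lower bounds cannot hold for every $\ell$. They do hold for almost every $\ell$ in the following sense. A Borel set is prevalent \cite{hsy} if some compactly supported probability measure gives full measure to each of its translates. Prevalent sets are dense.

\begin{theorem}[Arbitrary bounded generators]\label{th:general}
Let $K=\sigma(L)$, and consider $\cS(L,\ell)$ at an admissible accuracy.
\begin{itemize}
\item[1)] For every $\ell$, the upper limits of $N_\eps/T$ and $M_\eps/T$ are at most $W(K)/2\pi$, and that of $H_\eps/T^2$ is at most $\hcap(K)/2$.
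\item[2)] For a prevalent set of $\ell$, formula \eqref{main2} holds. If $|E|=0$, then \eqref{main1} also holds for these $\ell$.
\end{itemize}
\end{theorem}
\begin{proof}
1) Let $K'$ be a compact neighborhood of $K$. The Riesz--Dunford formula for $e^{tL}$, with a contour in $K'$, gives $\cS(L,\ell)\subset C\cS_{K'}$. Apply Theorem \ref{th:main} with a sufficiently small constant multiple of $\eps$, and shrink $K'$.

2) We begin with a transfer principle. Let $\Lambda_T$ be given by Lemma \ref{lem:fekete} for a compact set $K'\subset\bH$. Suppose that, for large integers $T$, a convex balanced class $\cS$ contains signals $g_\lambda$ with
\begin{equation}\label{rich}
\|g_\lambda-T^{-10}e_\lambda\|_\infty\le e^{-T},\qquad\lambda\in\Lambda_T.
\end{equation}
The linear map $\sum b_\lambda e_\lambda\mapsto T^{10}\sum b_\lambda g_\lambda$ sends the set $\{\sum|b_\lambda|\le T^{-10}\}$ into $\cS$, with error at most $e^{-T}$. The volume argument for \eqref{entlow} still applies, since the factor $T^{-10}$ costs $O(T\log T)$. By \eqref{coef}, the same set contains the $\|\cdot\|_T$-ball of radius $T$ in $V_{\Lambda_T}$. So $\cS$ contains a ball of radius $T-1$ and dimension $\#\Lambda_T$. It follows that
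\begin{equation}\label{transfer}
\liminf\frac{\min(N_\eps,M_\eps)}T\ge\frac{W(K')}{2\pi},\qquad\liminf\frac{H_\eps}{T^2}\ge\frac{\hcap(K')}2.
\end{equation}
Noninteger $T$ is handled by measuring errors on $[0,\lfloor T\rfloor]$.

A path from outside $K$ first meets $K$ on $\partial K$, so these two sets have the same $W$ and $\hcap$. Every point of $\partial K$ is an approximate eigenvalue of $L$. For integers $1\le p\le T$, consider the set $\Lambda_T$ for $K'=(\partial K)_{1/p}$. For each of its points $\lambda$, choose a unit vector $x$ with
\begin{equation*}
\sup_{0\le t\le T}\|e^{tL}x-e^{\lambda t}x\|\le e^{-T}.
\end{equation*}
List all these vectors as $x_1,x_2,\ldots$ in order of increasing $T$. Those belonging to $T$ have indices $O(T^3)$.

Choose unit functionals $\ell_j$ with $\ell_j(x_j)=1$. Let $\xi=\sum_jj^{-2}\xi_j\ell_j$, where the $\xi_j$ are independent and uniform on the unit disc. The law of $\xi$ has compact support. For every $\ell_0\in\mathcal X^*$, conditioning on all variables except $\xi_j$ gives
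\begin{equation*}
\bP\{|(\ell_0+\xi)(x_j)|<j^{-3}\}\le j^{-2}.
\end{equation*}
By the Borel--Cantelli lemma, the set of $\ell$ with $|\ell(x_j)|\ge j^{-3}$ for all large $j$ is prevalent.

For such $\ell$, the signals $g_\lambda(t)=T^{-10}\ell(e^{tL}x)/\ell(x)$ belong to $\cS(L,\ell)$ and satisfy \eqref{rich} for large $T$. Let $p\to\infty$ in \eqref{transfer}. By Lemma \ref{lem:pot}, $\hcap(K')\to\hcap(K)$, and $W(K')\to W(K)$ when $|E|=0$.
\end{proof}

The main infinite-dimensional example of \cite{zeng} attains the bounds.

\begin{proposition}[Inverse Laplace-type signals]
Let $\alpha,\Omega>0$. Consider the signals $e^{\alpha t}g_0(t)$, where $g_0$ is band-limited to $[-\Omega,\Omega]$ and $\|g_0\|_{L^2(\bR)}\le1$. Formulas \eqref{main1} and \eqref{main2} hold for this class with $K=\alpha+i[-\Omega,\Omega]$. Moreover, $W(K)>2\Omega$.
\end{proposition}
\begin{proof}
The upper bounds follow from the inclusion of the class in $C\cS_K$.

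For the lower bounds, fix $0<\delta<\Omega$. Choose $\phi$ band-limited to $[-\delta,\delta]$, with $\int\phi=1$ and $|\phi(t)|\le Ce^{-\sqrt{|t|}}$. The inverse transform of a suitable Gevrey cutoff has these properties. The window $w=\phi*1_{[-T^5,T^5]}$ has $L^2$ norm $O(T^{5/2})$, and $\|w-1\|_\infty=O(e^{-T^2})$. Thus $g_\lambda=T^{-10}we_\lambda$ belongs to the class and satisfies \eqref{rich} for $K'=\alpha+i[-\Omega+\delta,\Omega-\delta]$. Let $\delta\downarrow0$ in \eqref{transfer}. Both quantities converge to those of $K$, since Brownian paths miss the two endpoints.

Finally, the paths whose first visit to $\{\re\lambda=\alpha\}$ lies in $K$ contribute $2\Omega$ to $W(K)$. A set of paths of positive measure first meets $K$ later, so $W(K)>2\Omega$.
\end{proof}

\section{Examples}\label{sec:ex}
Suppose that $\Phi(\lambda)=\lambda-b/\lambda+O(\lambda^{-2})$ maps $\bH\setminus K$ conformally onto $\bH$. Then $u_K=\re(\lambda-\Phi)$, so $\hcap(K)=b$ and $d_K(\omega)=1-\Phi'(i\omega)$ outside $E$. This gives Table \ref{tab}.

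\begin{table}[!htb]
\caption{Spectral quantities for three Koopman spectra}\label{tab}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lccccc}
\hline\hline
Signals&$K$&$\Phi(\lambda)$&$\lim N_\eps/T$&$\lim H_\eps/T^2$&$\rho_K(x)$\\\hline
a) Band-limited&$i[-\Omega,\Omega]$&$\lambda$&$\Omega/\pi$&$0$&$\Omega/\pi$\\
b) Real exponents&$[0,\alpha]$&$\sqrt{\lambda^2-\alpha^2}$&$\alpha/\pi$&$\alpha^2/4$&$\alpha x/(\pi\sqrt{1-x^2})$\\
c) Disc&$\{|\lambda|\le R\}$&$\lambda-R^2/\lambda$&$2R/\pi$&$R^2/2$&$R/(\pi\sqrt{1-x})$\\
\hline\hline
\end{tabular}
\end{table}

In case a), the local rate is the Nyquist rate and $\theta=1$.

In case b), the map $(z+1/z)/2$ sends the exterior of $\cE$ onto the complement of $[-1,\cosh\alpha T_s]$. Hence
\begin{equation*}
\sinh\big(\cG(-e^s)/2\big)=\kappa\sinh(s/2),\qquad\kappa=1/\cosh(\alpha T_s/2).
\end{equation*}
By convexity of $\sinh$, we have $\cG(-e^s)\ge\kappa s$, and the ratio tends to $\kappa$ as $s\downarrow0$. Therefore $\theta=1/\cosh(\alpha T_s/2)$.

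Case c) and Theorem \ref{th:general} give a universal bound. A generator of spectral radius $R$ produces at most $2RT/\pi+o(T)$ degrees of freedom. This is twice the count for the band $[-R,R]$, and the factor two is attained.

Case c) also allows an independent check of the constants. For $R=1$, the class $\sum b_kt^k/k!$ with $\sum|b_k|^2\le1$ has kernel $I_0(2\sqrt{st})$. Let $\mu_j$ be its eigenvalues on $[0,T]$. The kernel $J_0(2\sqrt{st})$ on $[0,T]$ has Fredholm determinant $\det(I+\cdot)=e^{T-T^2/2}$ \cite{burnol}. Analytic continuation in $T$ gives $\sum\arctan\mu_j=T$ and $\frac12\sum\log(1+\mu_j^2)=T^2/2$. These agree with the values $2T/\pi$ and $T^2/2$ in the table.

\section{CONCLUSIONS}
For superpositions of exponentials with a compact Koopman spectrum, harmonic measure gives the number of degrees of freedom of a long record, and half-plane capacity gives its entropy. For low-pass spectra, the critical sampling rate is the function $\rho_K(t/T)$, up to $o(T)$ samples, and uniform sampling has the sharp horizon \eqref{theta}. These statements reduce to the classical ones when the spectrum is an imaginary interval.

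Three questions remain open here. The first is the size of the second-order terms, which would extend the Landau--Widom formula \cite{landauwidom}. The second is the regime of exponentially small error, which our admissibility condition excludes. The third is whether the $o(T)$ additional samples in Theorem \ref{th:local} can be replaced by an explicit correction at the two ends of the record.

\appendices
\section{Proof of Lemma \ref{lem:pot}}\label{app:pot}
We use the following classical facts \cite{portstone,safftotik}. The irregular points of a compact set form a polar set. Measures of finite energy do not charge polar sets. The Green energy is strictly positive definite. Finally, Hunt's switching identity states that $\bE^\lambda G(Z_{\tau_K},\zeta)=\bE^\zeta G(Z_{\tau_K},\lambda)$ for $\lambda,\zeta\in\bH$.

Fix $R$ such that the sets under consideration lie in $|\lambda|<R$. The map $\lambda-R^2/\lambda$ sends $Re^{i\vartheta}$ to $2iR\sin\vartheta$. By the Poisson formula, a path from $y$ first meets this semicircle, before $i\bR$, with density $(1+o(1))2R\cos\vartheta/(\pi y)$, uniformly in $\vartheta$. Define the finite measure on paths
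\begin{equation*}
\mathbf n=2R\int_{-\pi/2}^{\pi/2}\cos\vartheta\;\bP^{Re^{i\vartheta}}\dd\vartheta.
\end{equation*}
The strong Markov property gives
\begin{equation*}
W(K)=\mathbf n\{Z_{\tau_K}\in K\},\qquad\hcap(K)=\pi^{-1}\mathbf n[\re Z_{\tau_K}].
\end{equation*}
The process $\re Z$, stopped on $i\bR$, is a nonnegative supermartingale. Hence $0\le u_K\le\re\lambda$, and $u_K$ increases with $K$. Near $i\omega\notin K$, the function $u_K$ extends harmonically by odd reflection. So $d_K(\omega)$ exists and lies in $[0,1]$.

1) The event $\{Z_{\tau_K}\in K\}$ says that the path, up to and including its exit from $\bH$, meets $K$. This path is compact. The events for the closed neighborhoods of $K$ therefore decrease to the event for $K$, and their hitting times increase to $\tau_K$. Bounded convergence proves the claim.

2) Define $\nu_K=\frac1{2\pi}\mathbf n\{Z_{\tau_K}\in\cdot\cap K\}$. It is supported on $\partial K$, has mass $W(K)/2\pi$, and satisfies $\int\re\lambda\dd\nu_K=\hcap(K)/2$. Put $\zeta=y$ in Hunt's identity and multiply by $y/2$. Since $yG(\lambda,y)/2\to\re\lambda$ uniformly on $K$, we obtain $G\nu_K=u_K$.

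Thus $\nu_K$ has finite energy and no atoms. Also $G\nu_K=\re\lambda$ at every regular point of $K$, including all interior points. Write $I$ for the Green energy. For every positive $\nu$ on $K$ of finite energy,
\begin{equation*}
\cJ(\nu)=I(\nu_K)-I(\nu-\nu_K),\qquad I(\nu_K)=\int\re\lambda\dd\nu_K=\hcap(K)/2.
\end{equation*}
For infinite energy, $\cJ(\nu)=-\infty$. This proves unique maximality. Differentiating $G\nu_K$ at the imaginary axis gives \eqref{delay}.

3) For a path starting outside $K$, we have $\tau_{K_a}=\tau_K$ for all sufficiently small $a$. Hence $\hcap(K_a)\uparrow\hcap(K)$, and $u_{K_a}\uparrow u_K$ outside $K$. By odd reflection, the normal derivatives converge at every $i\omega\notin K$.

By \eqref{delay}, $\int d_{K_a}=W(K_a)$. The paths that exit through $iE$ have $\mathbf n$-measure $|E|$. By the strong Markov property and \eqref{delay}, those that also meet $K_a$ have measure $\int_Ed_{K_a}$. Therefore
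\begin{equation*}
W(K_a\cup iE)=|E|+\int_{\bR\setminus E}d_{K_a}.
\end{equation*}
Letting $a\downarrow0$ gives the first equality in \eqref{total}. The second follows from Fubini's theorem.\hfill$\square$

\section{Proof of Lemma \ref{lem:packet}}\label{app:packet}
Let $\mathcal B$ be the unitary filter on $L^2(\bR)$ with multiplier
\begin{equation*}
e^{i\varphi(\xi)}=\prod_{\zeta\in\Lambda_T}\frac{\bar\zeta+i\xi}{\zeta-i\xi},\qquad
\varphi'(\xi)=\sum_{\zeta\in\Lambda_T}\frac{2\re\zeta}{|\zeta-i\xi|^2}.
\end{equation*}
The transform $f\mapsto\int_0^\infty f(T-s)e^{-\lambda s}\dd s$ identifies $\cH$ with the Hardy space $H^2(\bH)$. It sends $e_\zeta$ to a multiple of the reproducing kernel at $\bar\zeta$. The orthogonal complement of these kernels consists of the multiples of $\prod(\lambda-\bar\zeta)/(\lambda+\zeta)$. Setting $\lambda=-i\xi$ shows that $\cH\ominus V_{\Lambda_T}=\mathcal B\cH$. Hence, for $\psi(t)=\chi(t/T)e^{i\omega t}$,
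\begin{equation*}
\dist_\cH(\psi,V_{\Lambda_T})=\|\mathcal B^{-1}\psi\|_{L^2(-\infty,T)}.
\end{equation*}

Choose $b\in C_c^\infty(\bR)$ equal to one near $F$, and $\delta>0$, such that $d_K(\xi)\ge1-x+2\delta$ for $x\in\supp\chi$ and $\xi\in\supp b$. Since $\hat\psi(\xi)=T\hat\chi(T(\xi-\omega))$, the part $(1-b)\hat\psi$ is $O(T^{-\infty})$ in $L^2$. The remaining part of $\mathcal B^{-1}\psi(t)$ is
\begin{equation*}
\frac1{2\pi}\int\psi(s)\int b(\xi)e^{i(\xi(t-s)-\varphi(\xi))}\dd\xi\dd s.
\end{equation*}
By \eqref{delay}, $\varphi'/T\to d_K$ uniformly on $\supp b$. Each higher derivative of $\varphi$ is $O(T)$. For large $T$, $t\le T$, $s\in\supp\psi$, and $\xi\in\supp b$, we have
\begin{equation*}
\varphi'(\xi)-(t-s)\ge\delta T+(T-t).
\end{equation*}
Integrating by parts $m$ times bounds the inner integral by $C_m(\delta T+T-t)^{-m}$. Integrating in $s$ and taking the $L^2$ norm over $t\le T$ gives $O(T^{3/2-m})$.\hfill$\square$

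\section{Proof of Lemma \ref{lem:sym}}\label{app:sym}
Each point of the sets involved lies on a nondegenerate continuum in the set, and so is regular. Thus $u_K$ is continuous and superharmonic on $\bH$, and $\cG_\varrho$ is continuous and subharmonic on $\bC$. Both claims follow from the standard reflection argument of symmetrization theory.

1) Evenness follows from the symmetry of $K$. Fix $b>0$, let $\lambda^*$ be the reflection of $\lambda$ in the line $\im\lambda=b$, and let $Q=\bH\cap\{\im\lambda>b\}$. If $\lambda\in K\cap Q$, then $\lambda^*\in K$. The function $u_K(\lambda)-u_K(\lambda^*)$ is bounded and subharmonic in $Q\setminus K$, and it vanishes on the finite boundary and on $K\cap Q$. So it is nonpositive. Hence $u_K(s+i\omega)$ is nonincreasing in $\omega\ge0$. Since $E$ is a symmetric interval or is empty, the claim follows.

2) Write $\cE_\varrho=\{|z|\le\varrho\}\cup e^K$, and fix $z_0\notin(-\infty,0]$. Let $z^*$ be reflection in the line through the origin that exchanges $z_0$ and $-|z_0|$. Let $Q$ be the open half-plane bounded by this line that contains $-|z_0|$. For $z\in Q$ we have $|\arg z^*|<|\arg z|$, so $z\in\cE_\varrho$ implies $z^*\in\cE_\varrho$. The function $\cG_\varrho(z^*)-\cG_\varrho(z)$ is bounded and subharmonic in $Q\setminus\cE_\varrho$, and it vanishes on $\partial Q$ and on $Q\cap\cE_\varrho$. So it is nonpositive in $Q$. Evaluate it at $z=-|z_0|$.\hfill$\square$

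\section{Proof of Lemma \ref{lem:peak}}\label{app:peak}
The maximum principle gives $0\le\cG_\varrho-\cG\le\log(1/\varrho)$. For $\varrho$ near one, the restriction of $\cG_\varrho$ to $|z|\ge\varrho$ extends by odd reflection to a uniformly bounded harmonic function on a fixed disc around $-1$. Its derivatives on the ray $z\le-1$ therefore converge near $-1$ as $\varrho\uparrow1$. It follows that
\begin{equation*}
\frac{\cG_\varrho(-r)-\cG_\varrho(-1)}{\log r}\to\frac{\cG(-r)}{\log r}\quad\text{uniformly for }r>1.
\end{equation*}
Choose $x'\in(x,\theta)$ and then $\varrho<1$ such that the left side is at least $x'$. For $\kappa>0$, define
\begin{equation*}
U(z)=\frac{\cG_\varrho(z)-\cG_\varrho(-1)+\kappa\log(|1-z|/2)}{1+\kappa}.
\end{equation*}
We have $\cG_\varrho=0$ on $e^K$ and $\cG_\varrho(-1)>0$. Choose $\kappa$ so small that $\max_{e^K}U<0$ and $x'/(1+\kappa)>x$. Then $U(-r)\ge x'(1+\kappa)^{-1}\log r$ for $r\ge1$. By Lemma \ref{lem:sym}, the restriction of $U$ to the unit circle has its only maximum at $-1$. The maximum is zero, and the second angular derivative there is negative.

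Up to a constant, $U(z)=\int\log|z-\zeta|\dd\mu(\zeta)$, where $(1+\kappa)\mu$ is the equilibrium measure of $\cE_\varrho$ plus $\kappa\delta_1$. The probability measure $\mu$ is symmetric about $\bR$, and its support misses $(-\infty,-1]$. Approximate it weakly by normalized counting measures of conjugation-symmetric multisets of $q$ points in its support, with $q$ even. Let $h_q$ be the real polynomial with these zeros and $h_q(-1)=1$, and put $U_q=q^{-1}\log|h_q|$.

Then $U_q\to U$ uniformly on $(-\infty,-1]$, and with all derivatives near $-1$. The principle of descent \cite{safftotik} gives $\limsup_q\max_SU_q\le\max_SU$ for every compact set $S$. Thus, for large $q$, we have $U_q<0$ on $e^K$ and $U_q(-r)\ge x\log r$ for $r\ge1$.

On a small fixed arc around $-1$, the function $U_q$ is even and concave in the angle measured from $-1$, so it is nonpositive. On the rest of the unit circle it is negative by the principle of descent. Hence $h=h_q$ has all the required properties.\hfill$\square$

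\end{document}
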